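\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of the adaptive rate of active learning\\ under local smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Ndjia Njike and Siebert states that, under the smoothness condition of Chaudhuri and Dasgupta and Tsybakov's noise condition, a pool-based active learner can attain the minimax rate up to logarithmic factors without knowing the exponent of either condition. We give a short proof. Our learner takes a nearest neighbor vote in each of logarithmically many rounds. It uses its own earlier decisions as labels and pays only for points that are still undecided. The analysis consists of one concentration lemma about passive nearest neighbors and one deterministic induction. The learner needs neither the marginal distribution nor the constants in the two conditions. We also prove the matching lower bound.
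\end{abstract}

\section{Introduction}

An active learner receives $w$ unlabeled points and may ask for the labels of $n$ of them. It can beat a passive learner by spending its requests where the two classes are almost equally likely \cite{CN08}. To find that region, it has to decide how far a label observed at one point can be trusted at another. This depends on the smoothness of the regression function, which is unknown.

Ndjia Njike and Siebert \cite{NS21} consider a smoothness condition with exponent $\alpha$ that measures distance by probability mass, and a noise condition with exponent $\beta$. Their main result \cite[Theorem~7.1]{NS21} is that, in dimension $d$ and for $\alpha\beta\le d$, some algorithm independent of $\alpha$ and $\beta$ reaches excess risk $\epsilon$ from
\begin{equation}\label{eq:goal}
n=\tilde O\Big(\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}\Big)\ \text{labels}
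\qquad\text{and}\qquad
w=\tilde O\Big(\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}}\Big)\ \text{unlabeled points}.
\end{equation}
We prove this theorem from the Chernoff and Hoeffding bounds alone.

Sections~\ref{sec:existing} and~\ref{sec:related} discuss earlier work and what we take from it. Sections~\ref{sec:setting} and~\ref{sec:assumptions} fix the model and the assumptions. The algorithm is in Section~\ref{sec:algo}, the bounds and their proofs are in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} concludes.

\section{Existing work in adaptive active learning}\label{sec:existing}

For classes of finite VC dimension, Hanneke \cite{Han11} showed that active learners can adapt to the noise exponent.

In the nonparametric case, Minsker \cite{Min12} obtained the label complexity in \eqref{eq:goal} for a H\"older regression function and a nearly uniform marginal. He shrinks an uncertain region on dyadic partitions, and adapts to $\alpha$ by model selection under an additional hypothesis. Locatelli, Carpentier and Kpotufe \cite{LCK17} removed that hypothesis, in a model where any point can be queried repeatedly. They analyze a subroutine that is given $\alpha$, run it for about $\log^3n$ guesses of $\alpha$, and merge the outputs without overwriting earlier decisions. Their result also covers H\"older exponents above $1$, which are not considered here or in \cite{NS21}. Shekhar, Ghavamzadeh and Javidi \cite{SGJ19} give another adaptive scheme, which spreads the requests over the levels of a partition.

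\section{Related work and new contributions}\label{sec:related}

Chaudhuri and Dasgupta \cite{CD14} introduced smoothness relative to the marginal, and used it to analyze passive nearest neighbor rules with no lower bound on a density. Hanneke \cite{Han18} (see the accounts in \cite{NS20,DF23}) labels selected points by querying an adaptively chosen number of their neighbors, under H\"older and density assumptions. Ndjia Njike and Siebert \cite{NS20} combined these two approaches. Theirs is the closest proof that we know. It treats known $\alpha$ and $\beta$, and assumes in addition that the marginal is doubling. A multiclass extension appears in \cite{NS22}. The AKALLS algorithm of \cite{NS21} runs a variant of the procedure of \cite{NS20} over a grid for $\alpha$ and a grid for $\beta$; the arXiv text states its guarantee without proof. Later multi-round methods include \cite{DHNS22}, which finds the uncertain region with a reject option, and \cite{DF23}, which estimates the signs of overlapping balls of decreasing mass.

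\subsection{Contributions of this paper}

We prove the main theorem of \cite{NS21} under its own assumptions, for all $\alpha\in(0,1]$ and $\beta>0$ with $\alpha\beta\le d$. The theorem asserts that a suitable algorithm exists. We supply a new one and make no claim about AKALLS. Two observations shorten the proof.
\begin{enumerate}
\item \emph{Adaptation needs no separate mechanism.} The number of voters is dictated by the accuracy sought in a round. Smoothness only determines how large a sample they must be chosen from, and a larger sample does no harm. The learner therefore takes the largest sample it can afford. This replaces the grids and aggregation of \cite{LCK17,NS21} and the model selection of \cite{Min12}.
\item \emph{Imputed labels only help.} When earlier decisions are used as labels, the vote moves in the desired direction from the vote on the true labels. It is thus enough to analyze a passive rule. This replaces the sequential tests, the estimation of ball masses and the doubling hypothesis of \cite{NS20}. No partition or covering of the space is used.
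\end{enumerate}
Several ingredients are borrowed. Mixing inferred and requested labels comes from disagreement-based learning \cite{CAL94,DHM07}. Shrinking an uncertain region, dividing the budget among runs and never revising a decision are used in \cite{Min12,LCK17}. The treatment of nearest neighbors in Lemma~\ref{lem:pool} follows \cite{CD14}. The lower bound uses Assouad's method \cite{Tsy09}, applied to a hypercube of distributions in the manner of \cite{AT07,Min12}.

\section{Setting and definitions}\label{sec:setting}

\subsection{Active learning setting}

We write the two labels as $-1$ and $+1$. Let $P$ be a distribution on $\mathbb R^d\times\{-1,+1\}$, let $\mu$ be its marginal on $\mathbb R^d$, and let $\mathcal X$ be the support of $\mu$. Put
\[
\eta(x)=P(Y=1\mid X=x),\qquad g(x)=2\eta(x)-1=\mathbb E(Y\mid X=x).
\]
The risk $R(f)=P(f(X)\ne Y)$ is minimized by $f^*=\sign g$, with $\sign0=1$, and
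\begin{equation}\label{eq:excess}
R(f)-R(f^*)=\int_{\{f\ne f^*\}}|g|\,d\mu .
\end{equation}
The pairs $(X_1,Y_1),\dots,(X_w,Y_w)$ are drawn independently from $P$. The learner sees the \emph{pool} $X_1,\dots,X_w$, adaptively requests at most $n$ of the $Y_i$, and returns a classifier $\widehat f_{n,w}$.

\subsection{Definitions}

Let $\rho$ be the Euclidean distance, and let $B(x,r)$ and $\bar B(x,r)$ be the open and closed balls. The notation $\tilde O$ hides powers of $\log(1/(\epsilon\delta))$, where $\delta$ is the failure probability, and constants depending on $d$ and on the parameters of the assumptions.

\begin{defi}[Nearest neighbors]
For $k\le m\le w$, let $I_{k,m}(x)$ be the set of indices of the $k$ points closest to $x$ among $X_1,\dots,X_m$. Ties go to the smaller index, and a pool point may be its own neighbor.
\end{defi}

\begin{defi}[Partial classifier]
A partial classifier is a map $f:\mathbb R^d\to\{-1,0,+1\}$. It leaves $x$ \emph{undecided} if $f(x)=0$.
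\end{defi}

\section{Assumptions}\label{sec:assumptions}

Fix $L,C>1$. For $0<\alpha\le1$ and $\beta>0$, let $\mathcal P(\alpha,\beta)$ be the class of distributions that satisfy the following two assumptions of \cite{NS21}.

\subsection{First assumption: local smoothness}
For all $x,z\in\mathcal X$,
\begin{equation}\label{eq:smooth}
|\eta(x)-\eta(z)|\le L\,\mu\big(B(x,\rho(x,z))\big)^{\alpha/d}.\tag{S}
\end{equation}
The marginal may have atoms or unbounded support.

\subsection{Second assumption: Tsybakov noise}
For all $0<u\le1$,
\begin{equation}\label{eq:noise}
\mu\big(|\eta-\tfrac12|<u\big)<Cu^\beta.\tag{T}
\end{equation}
In particular, $\mu(|g|<u)\le Cu^\beta$ for every $u>0$.

\section{The AVIL algorithm}\label{sec:algo}

\subsection{Overall description}

The algorithm, Active Voting with Imputed Labels, extends a partial classifier round by round. In each round it reads the pool from the beginning. A decided point takes its decision as its label, at no cost. For an undecided point the label is requested. Reading stops when the round's share of the budget, or the pool, runs out. Every undecided point of $\mathbb R^d$ whose neighbors now vote clearly enough is then decided for good.

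\subsection{Notations}

Given $\delta\in(0,\frac12)$, set
\[
\ell=\big\lceil\ln(7w^3/\delta)\big\rceil,\qquad t_j=2^{-j},\qquad k_j=2\ell/t_j^2 .
\]
There are $\ell$ rounds. Round $j$ works at accuracy $t_j$ and uses $k_j$ voters.

\subsection{AVIL algorithm}

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Active Voting with Imputed Labels (AVIL)}
\KwIn{pool $X_1,\dots,X_w$, budget $n$, confidence parameter $\delta$}
$f_0\equiv0$\;
\For{$j=1,\dots,\ell$}{
Let $m_j$ be the largest $m\le w$ such that $\#\{i\le m: f_{j-1}(X_i)=0\}\le n/\ell$.\;
For $i\le m_j$: if $f_{j-1}(X_i)=0$, request $Y_i$ and set $Z_i=Y_i$; otherwise set $Z_i=f_{j-1}(X_i)$.\;
Let $V_j(x)$ be the mean of $Z_i$ over $i\in I_{k_j,m_j}(x)$, or $0$ if $m_j<k_j$.\;
Set $f_j(x)=\sign V_j(x)$ if $f_{j-1}(x)=0$ and $|V_j(x)|\ge3t_j$; otherwise set $f_j(x)=f_{j-1}(x)$.\;
}
\KwOut{$\widehat f_{n,w}=\sign f_\ell$}
\end{algorithm}

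\medskip
By construction, AVIL makes at most $n$ requests. It uses none of $\alpha,\beta,L,C,\mu$.

\section{Bounds on AVIL's excess risk}\label{sec:bounds}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,\frac12)$ and $\alpha\beta\le d$. Put
\[
\Delta=\Big(\frac{\epsilon}{2C}\Big)^{\frac1{\beta+1}},\qquad
W=500\,(20L)^{d/\alpha}\Delta^{-2-d/\alpha},\qquad
N=2C\Delta^\beta\,W .
\]
If $n\ge N\ell^2$ and $w\ge W\ell$, then for every $P\in\mathcal P(\alpha,\beta)$, with probability at least $1-\delta$, the output of AVIL satisfies
\[
R(\widehat f_{n,w})-R(f^*)\le\epsilon .
\]
\end{theorem}

The quantities $N$ and $W$ are constant multiples of the two powers of $\epsilon$ in \eqref{eq:goal}. Since $\ell$ grows with $w$, we obtain the exact form of \cite{NS21} by ignoring the end of a needlessly large pool. This is the only step in which the learner uses $\epsilon$, which is also an input of AKALLS.

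\begin{corollary}[Theorem 7.1 of \cite{NS21}]\label{cor:main}
With the same notation, let $\lambda=\ln(W/\delta)$. There is an absolute constant $c$ such that, whenever
\[
n\ge cN\lambda^2=\tilde O\Big(\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}\Big)
\qquad\text{and}\qquad
w\ge cW\lambda=\tilde O\Big(\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}}\Big),
\]
AVIL run on the first $w'=\min(w,\lceil n/\epsilon\rceil)$ points satisfies the conclusion of Theorem~\ref{thm:upper}.
\end{corollary}

In terms of the budget, solving $n=N\ell^2$ for $\epsilon$ in Theorem~\ref{thm:upper} gives excess risk
$O\big((\ell^2/n)^{\alpha(\beta+1)/(2\alpha+d-\alpha\beta)}\big)$, provided that $w\ge W\ell$ for this $\epsilon$.

\subsection{Proof of the upper bound}

We use three standard tail bounds \cite{Hoe63,MU05}. If $S$ is a sum of independent $\{0,1\}$-valued variables, then $\Pr(S\le\frac12\mathbb ES)\le e^{-\mathbb ES/8}$, and $\Pr(S\ge a)\le e^{-a/6}$ for $a\ge2\,\mathbb ES$ (Chernoff). The mean of $k$ independent $[-1,1]$-valued variables differs from its expectation by more than $t$ with probability at most $2e^{-kt^2/2}$ (Hoeffding).

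Let $J$ be the least integer with $5t_J\le\Delta$. For $1\le j\le J$, put
\[
p_j=(t_j/(2L))^{d/\alpha},\qquad M_j=\lceil 2k_j/p_j\rceil .
\]
A learner who knew $\alpha$ and $L$ would read $M_j$ points in round $j$. We have
\[
M_j\le\frac{5k_j}{2p_j}=W\ell\,\Big(\frac{\Delta}{10t_j}\Big)^{2+d/\alpha}.
\]
Since $\Delta<10t_j$ and $\beta\le d/\alpha$, it follows that
\begin{equation}\label{eq:sizes}
M_j\le w\qquad\text{and}\qquad 2C(10t_j)^\beta M_j\le N\ell\le n/\ell .
\end{equation}
In particular $4^J\le M_J\le w$, so $J\le\min(\ell,w)$. The definitions and $\beta\le d/\alpha$ also give
\begin{equation}\label{eq:large}
N\ge N\Delta=\epsilon W\ge1000 .
\end{equation}

Call $x\in\mathcal X$ \emph{regular} if, for all $1\le j\le J$ and $M_j\le m\le w$, the set $I=I_{k_j,m}(x)$ satisfies
\begin{equation}\label{eq:regular}
\max_{i\in I}|g(X_i)-g(x)|\le t_j
\qquad\text{and}\qquad
\Big|\frac1{k_j}\sum_{i\in I}\big(Y_i-g(X_i)\big)\Big|\le t_j .
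\end{equation}
This definition and the next lemma concern the fully labeled sample and do not involve the algorithm.

\begin{lemma}\label{lem:pool}
With probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] every pool point is regular;
\item[(ii)] the points that are not regular have $\mu$-measure at most $1/w$;
\item[(iii)] for each $1\le j\le J$, at most $n/\ell$ indices $i\le M_j$ have $|g(X_i)|<10t_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_0\sim\mu$ be independent of the sample. Almost surely $X_0,\dots,X_w\in\mathcal X$. Fix $h\in\{0,\dots,w\}$ and $1\le j\le J$, and condition on $X_h=x$.

Let $r\ge0$ be the least radius with $\mu(\bar B(x,r))\ge p_j$. Then $\mu(B(x,r))\le p_j$, so \eqref{eq:smooth} gives $|g(z)-g(x)|\le2Lp_j^{\alpha/d}=t_j$ for all $z\in\bar B(x,r)\cap\mathcal X$. Hence the first inequality in \eqref{eq:regular} holds for all $m\ge M_j$ as soon as $k_j$ of the points $X_1,\dots,X_{M_j}$ fall in $\bar B(x,r)$. They do so independently, each with probability at least $p_j$ (probability $1$ for $X_h$ itself). The expected number is at least $2k_j$, so the failure probability is at most $e^{-k_j/4}\le e^{-\ell}$.

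Now condition on all of $X_0,\dots,X_w$. For each $m$ the set $I$ is then fixed, and by Hoeffding's bound the second inequality fails with probability at most $2e^{-k_jt_j^2/2}=2e^{-\ell}$.

Summing over $j$ and $m$, the point $X_h$ fails to be regular with probability at most
\[
J(1+2w)e^{-\ell}\le3w^2e^{-\ell}.
\]
By a union bound over $h\ge1$, (i) fails with probability at most $3w^3e^{-\ell}$. The case $h=0$ bounds the expected measure in (ii), so by Markov's inequality (ii) also fails with probability at most $3w^3e^{-\ell}$.

By \eqref{eq:noise} and \eqref{eq:sizes}, each count in (iii) is binomial with mean at most $N\ell/2$. It exceeds $n/\ell\ge N\ell$ with probability at most $e^{-N\ell/6}\le e^{-\ell}$. The total failure probability is at most $(6w^3+J)e^{-\ell}\le\delta$.
\end{proof}

The rest of the argument is deterministic.

\begin{lemma}\label{lem:induction}
Suppose that (i) and (iii) hold. For $0\le j\le J$, every regular $x$ and every $\sigma\in\{-1,+1\}$,
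\[
(A_j)\quad \sigma g(x)\ge5t_j\ \Longrightarrow\ f_j(x)=\sigma,
\qquad\qquad
(B_j)\quad \sigma g(x)<t_j\ \Longrightarrow\ f_j(x)\ne\sigma .
\]
\end{lemma}

\begin{proof}
Both statements hold for $j=0$, because $|g|\le1$ and $f_0\equiv0$. Assume them for $j-1$ and write $t=t_j$, so that $t_{j-1}=2t$. By (i), they apply to every pool point.

By $(A_{j-1})$, a pool point left undecided by $f_{j-1}$ has $|g|<10t$. So (iii) gives $m_j\ge M_j$, and \eqref{eq:regular} applies to the set of voters $I=I_{k_j,m_j}(x)$. Let $\bar Y$ be the mean of their true labels, requested or not. Then
\[
|g(X_i)-g(x)|\le t\quad(i\in I),\qquad\qquad|\bar Y-g(x)|\le2t .
\]
By symmetry we may take $\sigma=+1$.

If $g(x)\ge5t$, then $g>0$ at $x$ and at every voter. By $(B_{j-1})$, none of these points has $f_{j-1}=-1$. Thus $Z_i\ge Y_i$ for $i\in I$, so $V_j(x)\ge\bar Y\ge3t$ and $f_j(x)=+1$.

If $g(x)<t$, then $g<2t$ at $x$ and at every voter. By $(B_{j-1})$, none of these points has $f_{j-1}=+1$. Thus $Z_i\le Y_i$ for $i\in I$, so $V_j(x)\le\bar Y<3t$ and $f_j(x)\ne+1$.
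\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:pool}. Decisions are never revised, so $(A_J)$ shows that $\widehat f_{n,w}(x)=f^*(x)$ at every regular $x$ with $|g(x)|\ge\Delta$, whatever happens after round $J$. By \eqref{eq:excess}, (ii), \eqref{eq:noise} and \eqref{eq:large},
\[
R(\widehat f_{n,w})-R(f^*)\le\Delta\,\mu(|g|<\Delta)+\frac1w\le\frac\epsilon2+\frac{\epsilon}{1000}\le\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Write $w=aW\lambda$ and $n=bN\lambda^2$ with $a,b\ge c$, and let $\ell'=\lceil\ln(7(w')^3/\delta)\rceil$. By \eqref{eq:large}, $W\le N/\epsilon=W/\Delta\le W^2$. Hence $\ell'=O(\lambda+\ln\min(a,b))$ with an absolute constant. As $\lambda\ge1$, a large enough $c$ ensures $\ell'\le\lambda\min(a,\sqrt b)$. Then $n\ge N(\ell')^2$, and both $w$ and $n/\epsilon$ are at least $W\ell'$. So Theorem~\ref{thm:upper} applies to the pool of size $w'$.
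\end{proof}

\begin{remark}
AKALLS returns a 1-nearest-neighbor rule. To get an output of that form, label the pool with $\widehat f_{n,w}$ and return the 1-nearest-neighbor rule on it. By \eqref{eq:regular} with $m=w$ and by $(A_J)$, this rule is correct at every regular $x$ with $|g(x)|\ge6t_J$. Its excess risk is therefore at most $\frac65\Delta\,\mu(|\eta-\frac12|<\Delta)+\frac1w\le\epsilon$.
\end{remark}

\subsection{Minimax lower bound}

For completeness we also prove the second result of \cite{NS21}, which is not needed above. It shows that the exponent in the label complexity is optimal and that the factor $L^{d/\alpha}$ in $N$ is necessary. We may assume $C\ge2^\beta$: letting $u\downarrow\frac12$ in \eqref{eq:noise} shows that the class is otherwise empty.

\begin{theorem}[Theorem 7.2 of \cite{NS21}]
Let $\alpha\beta\le d$ and $C\ge2^\beta$. For all large $n$, every $w$, and every learner making at most $n$ requests, there is a $P\in\mathcal P(\alpha,\beta)$ with $\mathcal X\subset[0,1]^d$ such that
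\[
\mathbb E\big[R(\widehat f_{n,w})-R(f^*)\big]\ge\frac18\Big(\frac{L^{d/\alpha}}{16n}\Big)^{\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}} .
\]
\end{theorem}

\begin{proof}
Put $s=\alpha/d$ and
\[
\tau=\Big(\frac{L^{1/s}}{16n}\Big)^{\frac1{2+1/s-\beta}},\qquad p=(\tau/L)^{1/s},\qquad m=\lfloor\tau^\beta/p\rfloor,\qquad q=mp .
\]
Take $n$ so large that $\tau,\tau^\beta\le\frac14$. Since $\tau^\beta/p=16n\tau^2$ and $p\le\tau^\beta$, we have $m\ge8n\tau^2$ and $\tau^\beta/2\le q\le\tau^\beta$.

Both assumptions are invariant under rescaling, so we work on a line and then shrink it into $[0,1]^d$. Let $\mu$ consist of Lebesgue measure on $[q,1]$ and of $m$ distinct atoms $a_1,\dots,a_m\in[-3,-2]$, each of mass $p$. For $\sigma\in\{-1,+1\}^m$, define $P_\sigma$ by $g(a_i)=\sigma_i\tau$ and by $g(z)=\min(1,Lz^s)$ on $[q,1]$.

To check \eqref{eq:smooth}, let $x\ne z$, $b=\mu(B(x,|x-z|))$ and $D=|g(x)-g(z)|$. In each case $D\le2Lb^s$:
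\begin{itemize}
\item if $x$ and $z$ are atoms, then $b\ge p$ and $D\le2\tau=2Lp^s$;
\item if only $x$ is an atom, then $b\ge z\ge p$ and $D\le Lp^s+Lz^s$;
\item if only $z$ is an atom, then $b\ge1-q\ge\frac34$ and $D\le\frac54$;
\item if neither is an atom, then $b\ge|x-z|$ and $D\le L|x-z|^s$.
\end{itemize}
Next, $\mu(|g|<v)$ is $0$ for $v\le\tau$, and is at most $\max(q,(v/L)^{1/s})<v^\beta$ for $\tau<v\le1$. Thus $\mu(|g|<v)<v^\beta$ for all $v>0$, and $v=2u$ gives \eqref{eq:noise}.

Let $Q_\sigma$ be the joint law under $P_\sigma$ of the pool, the learner's randomness and the answers. Let $T_i$ be the number of labels revealed at $a_i$, and let $\sigma^i$ be $\sigma$ with its $i$-th sign changed. The law of the pool does not depend on $\sigma$, so the chain rule gives
\[
\mathrm{KL}(Q_\sigma\,\|\,Q_{\sigma^i})=\tau\ln\frac{1+\tau}{1-\tau}\;\mathbb E_\sigma T_i\le4\tau^2\,\mathbb E_\sigma T_i .
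\]
As $\sum_iT_i\le n$, the average over $\sigma$ and $i$ is at most $4\tau^2n/m\le\frac12$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and concavity, the average of $\mathrm{TV}(Q_\sigma,Q_{\sigma^i})$ is at most $\frac12$. The probabilities of misclassifying $a_i$ under $\sigma$ and under $\sigma^i$ sum to at least $1-\mathrm{TV}(Q_\sigma,Q_{\sigma^i})$. Hence, for some $\sigma$, the expected number of misclassified atoms is at least $m/4$. Each costs $p\tau$ in \eqref{eq:excess}, and $mp\tau/4\ge\tau^{\beta+1}/8$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The adaptive rate of \cite{NS21} follows from the passive analysis of nearest neighbors once decided points are allowed to vote with their decisions. The unknown parameters enter only through the sample sizes $M_j$, which the learner reaches without computing them. The upper bound uses no Euclidean geometry, so it holds unchanged in any separable metric space in which \eqref{eq:smooth} and \eqref{eq:noise} are satisfied. We have not determined how much of the factor $\ell^2$ in the label complexity is necessary.

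\end{document}
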